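# Near-optimal Error Tolerance from Erasure Tolerance in Degenerate Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a code that survives the loss of a random constant fraction of its sites must also survive faults at unknown locations. This is known for classical linear codes. The known proof identifies the entire error, so it does not extend to degenerate quantum codes, where only the equivalence class of the error can be identified.

We answer the question for all codes, up to a lower-order factor. Suppose a code on $n$ sites corrects random erasures of a fixed rate with probability $1-\delta$. Then one decoder corrects arbitrary faults at independent random locations, at rate $(\ln n)^{-1-o(1)}$, with probability at least $1-6\sqrt\delta$. Shor codes show that the exponent is optimal. The proof treats decoding as equivalence class determination, in which noiseless tests cut edges and noisy tests discount them. It connects the two through an auxiliary function, which we control with the Park–Pham theorem and a hypercontractive inequality. As a second application, we prove a converse to the information–percolation bound on every finite graph.

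## 1 Introduction

Recovering information from unreliable parts is a basic task in coding theory, quantum computation and inference on graphs. A part can be *erased*, in which case we know which part is missing. It can also be *faulty*, in which case we do not. Erasures are much easier to analyze, and new quantum codes are often assessed first by their erasure thresholds (Pastawski et al., 2015; Gullans et al., 2021). It is natural to ask what such an assessment guarantees about faults.

Under additional structure, good guarantees are available. Binary linear codes that decode a constant rate of random erasures also decode a constant rate of random errors, under a mild distance condition (Hązła et al., 2021). Quantum codes with sparse checks and polynomially growing distance have constant error thresholds by a cluster count (Kovalev and Pryadko, 2013).

A general quantum code, however, is *degenerate*: exponentially many likely errors may share a syndrome, and the decoder needs only their logical class. A small probability of logical failure therefore says little about the ambiguity in the error itself. For arbitrary codes, the only guarantee we know of passes through the distance $d$. It gives a fault rate of order $d/n$, which can be $n^{-1+o(1)}$.

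The same difficulty arises in Bayesian active learning, when one wants a function of a hidden root-cause and not the root-cause itself. Golovin et al. (2010) join root-causes with different targets by edges, which noiseless tests cut. Chen, Hassani and Krause (2016) handle persistent noise by *discounting* these edges. They use an auxiliary function, comparable with the error probability, to transfer guarantees from the noiseless problem that remains after conditioning. Their loss is polylogarithmic in the number of root-causes, which for a code is polynomial in $n$.

**Our Contribution.** We adapt this edge formulation to decoding, with an auxiliary function that loses only $\ln n$. We prove that tolerance of a constant erasure rate implies tolerance of fault rate $(\ln n)^{-1-o(1)}$, and that it does not imply tolerance of rate $1/\ln n$ (§3). The positive result assumes no linearity, stabilizer structure or sparsity.

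The main obstacle is that two fault patterns together can conceal an edge, which seems to force a squared logarithm. We remove the square by hiding one pattern inside a random erasure and showing that the other remains diffuse (§4). We apply the result to quantum codes and to synchronization on graphs (§5). The appendix contains the full proofs.

## 2 Preliminaries and Problem Statement

**The Basic Model.** A root-cause $\theta$ in a finite set determines a target $y(\theta)$ and test outcomes $x_1(\theta),\dots,x_n(\theta)$. An *edge* is a pair $\{\theta,\theta'\}$ with different targets. Its *support* is $\{i:x_i(\theta)\ne x_i(\theta')\}$, and any test in the support *cuts* it.

A set $S\subseteq[n]$ is *unsafe* if it contains the support of an edge, so that erasing $S$ leaves that edge uncut. The family $\mathcal F$ of unsafe sets is increasing, that is, closed under supersets. Let $\mu_p$ be the law of a random set containing each element independently with probability $p$. The erasure failure probability is
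$$\delta=\mu_p(\mathcal F).$$

**Problem Statement.** Under *faults of rate $\varepsilon$*, a hidden set $T\sim\mu_\varepsilon$ is drawn, and an adversary alters the outcomes in $T$ arbitrarily. No test can be repeated.

Call a family $\mathcal T$ of subsets of $[n]$ *decodable* if
$$T\cup T'\notin\mathcal F\qquad\text{for all }T,T'\in\mathcal T. \tag{1}$$
Such a family gives a decoder: output $y(\theta')$ for any $\theta'$ whose disagreements with the observations lie inside a member of $\mathcal T$. If the true fault set is in $\mathcal T$, the true root-cause qualifies, and by (1) every qualifying root-cause has the same target.

We seek the largest $\varepsilon$, in terms of $p$ and $n$, at which a small $\mu_p(\mathcal F)$ guarantees a decodable family of $\mu_\varepsilon$-measure close to one.

### 2.1 Special Case: Quantum Codes

For a stabilizer code, the root-causes are the Pauli operators with trivial syndrome, modulo phase. The tests read their tensor factors, and the target is the logical class. A set is unsafe exactly when it supports a nontrivial logical operator.

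Our argument uses only the family $\mathcal F$, so it also covers an arbitrary encoding isometry $V$ into $n$ finite-dimensional sites. Call $S$ safe if $V^\dagger OV$ is a multiple of the identity for every operator $O$ supported on $S$. Equivalently, the erasure of $S$ is exactly correctable.

Faults of rate $\varepsilon$ are now channels $\sum_T\mu_\varepsilon(T)\mathcal N_T$, where $\mathcal N_T$ is any channel acting on the sites in $T$. This is the probabilistic noise model of Aharonov and Ben-Or (2008). It includes independent Pauli noise.

## 3 The Saturation Decoder

**Discounting Every Edge.** For binary tests with independent flips, the Bhattacharyya union bound discounts an edge by $\lambda=2\sqrt{\varepsilon(1-\varepsilon)}$ for each test in its support. The total discounted weight can be far too large.

For example, let a target bit be read directly by $k$ tests. Let it also equal the parity of each of $k$ blocks of $m$ otherwise unconstrained tests. Every edge support contains the $k$ direct tests, so $\delta\le p^k$. Yet the edges at each root-cause have discounted weight at least $(m\lambda^2)^k$, which is small only when $\varepsilon=O(1/m)$. Edges that share a costly core should be charged only once. Our auxiliary function in §4 does this.

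**The Decoder.** We select the fault sets to correct by the primal–dual method for vertex cover (Bar-Yehuda and Even, 1981).

> **Algorithm 1: Saturation**
>
> 1. Set $c_1(T)=c_2(T)=\mu_\varepsilon(T)$ for every $T\subseteq[n]$.
> 2. For each ordered pair $(T,T')$ with $T\cup T'\in\mathcal F$, in any order, set $\pi(T,T')=\min\{c_1(T),c_2(T')\}$. Subtract this amount from $c_1(T)$ and $c_2(T')$.
> 3. Return $\mathcal T=\{T:c_1(T)>0\text{ and }c_2(T)>0\}$.

**Theorem 1.** *For each $p\in(0,1)$ there is a constant $C_p>0$ with the following property. Let $n\ge16$, let $\mathcal F$ be an increasing family on $[n]$, and let $\delta=\mu_p(\mathcal F)$. If*
$$0<\varepsilon\le\varepsilon_p(n):=\frac{\exp\big(-C_p\sqrt{\ln\ln n}\big)}{\ln n},$$
*then Algorithm 1 returns a decodable family with $\mu_\varepsilon(\mathcal T)\ge1-6\sqrt\delta$.*

The logarithmic loss cannot be avoided by any decoder.

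**Theorem 2.** *There is a sequence of stabilizer codes, of lengths $n\to\infty$, whose erasure failure probability tends to zero for every $p<1/2$. For each of these codes, some faults of rate $1/\ln n$ map two orthogonal code states to the same state.*

Thus, for fixed $p<1/2$, the best fault rate guaranteed by erasure tolerance is $(\ln n)^{-1-o(1)}$. These statements concern the existence of a decoder. Algorithm 1 takes exponential time.

## 4 Theoretical Analysis

**The Auxiliary Function.** A family $\mathcal G$ *covers* $\mathcal F$ if every member of $\mathcal F$ contains a member of $\mathcal G$. We regard the members of $\mathcal G$ as cores of edges, and discount each by a factor $q$ per test:
$$\Phi_q(\mathcal F)=\min_{\mathcal G\text{ covers }\mathcal F}\ \sum_{g\in\mathcal G}q^{|g|}.$$
This is the quantity underlying the expectation threshold of Kahn and Kalai. By the Park–Pham theorem, it is comparable with the erasure failure probability.

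**Lemma 3.** *There is a universal $K\ge1$ such that, for every increasing $\mathcal F$ on $n\ge3$ elements, every $\rho\in(0,1)$, and $q=\rho/(K\ln n)$,*
$$\mu_q(\mathcal F)\le\Phi_q(\mathcal F)\le2\mu_\rho(\mathcal F).$$

Two fault sets can conceal a core only if one of them contains half of it. This gives a first guarantee, which also allows dependent fault locations.

**Proposition 4.** *Let $n\ge3$ and $\varepsilon\le(p/(2K\ln n))^2$. There is a decodable family $\mathcal T$ such that $\Pr[T\notin\mathcal T]\le2\delta$ for every random set $T$ satisfying $\Pr[I\subseteq T]\le\varepsilon^{|I|}$ for all $I$.*

**Bounding the Effect of Revealing the Noise.** Chen et al. compare a noisy policy with one to which the noise is revealed. We reveal only a random superset $W$ of the fault set $T$. When $W$ is much denser than $T$, it is very unlikely to raise the probability of a given rare event by much.

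**Lemma 5.** *Let $0<\rho<1$, $0<\beta\le1$ and $t\ge2$, and suppose that*
$$0<t\varepsilon\le\frac{\beta\rho^2}{20}\Big(\frac\rho6\Big)^{1/\beta}. \tag{2}$$
*Draw $W\sim\mu_\rho$, and form $T\sim\mu_\varepsilon$ by keeping each element of $W$ independently with probability $\varepsilon/\rho$. Then every $f\ge0$ satisfies*
$$\big\|\mathbb E[f(T)\mid W]\big\|_t\le\|f(T)\|_{1+\beta}.$$

**Lifting the Noiseless Guarantee.** Consider two arbitrarily dependent fault sets $T,T'$ whose union is unsafe. After $W\supseteq T$ is erased, a new noiseless problem remains, in which $T'$ alone contains an entire edge support.

We apply Lemma 5 with $t$ of order $\ln n$. This bounds the conditional probability that $T'$ contains $I$, for all $I$ simultaneously. We can then charge whole cores to $T'$, and apply Lemma 3 once to the remaining problem.

**Lemma 6 (Key Lemma).** *Under the hypotheses of Theorem 1, let $\pi$ be a nonnegative measure on pairs $(T,T')$ with $T\cup T'\in\mathcal F$. If both marginals of $\pi$ are pointwise at most $\mu_\varepsilon$, its total mass is at most $3\sqrt\delta$.*

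Theorem 1 follows by applying this lemma to the measure built by Algorithm 1.

## 5 Applications

### 5.1 Quantum Error Correction

We use the theorem of Knill and Laflamme (1997): if $V^\dagger E^\dagger E'V$ is a multiple of the identity for all $E,E'$ in a set of operators, then one recovery channel exactly corrects every channel whose Kraus operators lie in the span of that set.

By (1), this condition holds for the operators supported on members of a decodable family. Theorem 1 therefore gives the following.

**Corollary 7.** *Suppose that a quantum code on $n\ge16$ sites exactly corrects a $\mu_p$-random erasure with probability $1-\delta$, and let $\varepsilon\le\varepsilon_p(n)$. There is one recovery channel that, under any faults of rate $\varepsilon$, restores the encoded state exactly with probability at least $1-6\sqrt\delta$.*

### 5.2 Synchronization on Graphs

Place independent uniform bits on the vertices of a graph with $n$ links. Each link reports the parity of its endpoints, flipped independently with probability $(1-\gamma)/2$, where $0<\gamma<1$. Let $Z$ denote the reports, and let $Y$ be the parity of two distinct vertices $u,v$.

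Let $P(\sigma)$ be the probability that $u$ and $v$ are connected when each link is kept independently with probability $\sigma$. The information–percolation bound states that $I(Y;Z)\le P(\gamma^2)$, in bits (Polyanskiy and Wu, 2020; see also Abbe and Boix-Adserà, 2020). We prove a converse.

**Theorem 8.** *Let $\sigma\in(0,1)$ satisfy $P(\sigma)>0$, and put $N=\lceil16n/P(\sigma)\rceil$. If $\gamma^2\ge\sigma/\varepsilon_{1/2}(N)$, then*
$$I(Y;Z)\ge P(\sigma)/22.$$
*The same holds for any model of §2 with binary tests and a prior under which the target is a uniform bit, where $P(\sigma)$ is the probability that a $\mu_\sigma$-random set of tests cuts every edge.*

Whenever the connection probability is at least inverse polynomial, the loss in $\gamma^2$ is $(\ln n)^{1+o(1)}$. Since $\gamma<1$, the theorem concerns weak signals, with $\sigma$ at most about $1/\ln n$.

## 6 Related Work

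**Equivalence classes and persistent noise.** The edge formulation is due to Golovin et al. (2010). From Chen et al. (2016) we take the view of noise as discounting edges. Like us, they compare an auxiliary function with the error, and return to a noiseless problem after conditioning. We use none of their theorems. Their work, and that of Jia et al. (2023), concerns the choice of tests. Here the tests are fixed, and the question is how much noise they withstand.

**Erasures versus errors.** The closest result is that of Hązła et al. (2021). It achieves a constant error rate, but concerns recovery of an entire codeword of a linear code. Counting halves of logical operators is standard (Dennis et al., 2002; Kovalev and Pryadko, 2013), and Proposition 4 applies that argument to cores. For infinite graphs, Easo et al. (2024) derive bounds on the number of minimal cutsets from uniform percolation. Positive synchronization results are known for particular geometries, including trees (Evans et al., 2000) and grids (Abbe et al., 2018). We know of no earlier converse like Theorem 8 for arbitrary finite graphs.

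**Tools.** Lemma 3 is a routine consequence of Park and Pham (2024). Bounding the mass of a diffuse measure by a cover is standard in that literature (Frankston et al., 2021). Lemma 5 is a hypercontractive inequality of the kind studied by Ahlswede and Gács (1976), and we prove the parameter range we need. The codes in Theorem 2 are those of Shor (1995), whose tolerance of loss is well known (Ralph et al., 2005).

## 7 Conclusion

We have shown that tolerance of a constant erasure rate guarantees tolerance of fault rate $(\ln n)^{-1-o(1)}$ for every code, and that the exponent cannot be improved.

A factor $\exp(O(\sqrt{\ln\ln n}))$ remains between our bounds. For the dependent locations of Proposition 4, we locate the exponent only between 1 and 2. Our counterexample coordinates the errors at different faulty sites, so it leaves open whether fully independent depolarizing noise always admits a constant rate. Coherent noise lies outside our model.

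## A Table of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal F$ | increasing family of unsafe sets |
| $p,\ \delta$ | erasure rate and failure probability $\mu_p(\mathcal F)$ |
| $\varepsilon$ | fault rate |
| $T,\ T'$ | fault sets |
| $\mathcal T$ | decodable family of fault sets |
| $W,\ \rho$ | revealed superset of $T$, and its density |
| $\Phi_q$ | least discounted weight of a cover |

## B The Analysis Framework

### B.1 Proof of Lemma 3: Relating $\Phi_q$ to the Erasure Failure Probability

We use the following form of the theorem of Park and Pham (2024). There is a universal $K\ge1$ with this property. Let $\mathcal H$ be an increasing family on a finite set, whose minimal members have size at most $\ell$, where $\ell\ge3$. If $0<\mu_\rho(\mathcal H)\le1/2$, then $\Phi_{\rho/(K\ln\ell)}(\mathcal H)\le1/2$.

The lower bound in Lemma 3 is a union bound. For the upper bound, put $\alpha=\mu_\rho(\mathcal F)$. If $\alpha=0$, then $\mathcal F$ is empty and $\Phi_q(\mathcal F)=0$. If $\alpha>1/2$, use the cover $\{\emptyset\}$, which has weight one.

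Otherwise, let $M=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$, and take $M$ disjoint copies of $[n]$. Let $\mathcal H$ consist of the sets whose intersection with some copy belongs to that copy of $\mathcal F$. Then $0<\mu_\rho(\mathcal H)\le M\alpha\le1/2$, and the minimal members of $\mathcal H$ have size at most $n$.

Hence $\mathcal H$ has a cover of weight at most $1/2$. This cover does not contain $\emptyset$. Its members lying inside a given copy cover that copy of $\mathcal F$, and these $M$ subfamilies are disjoint. One of them has weight at most $1/(2M)\le2\alpha$. ∎

### B.2 Proof of Proposition 4

Let $q=p/(K\ln n)$, and let $\mathcal G$ attain $\Phi_q(\mathcal F)$. Define
$$\mathcal T=\{T:\ |T\cap g|<|g|/2\text{ for all }g\in\mathcal G\}.$$
The union of two members contains no $g\in\mathcal G$, so $\mathcal T$ is decodable. A union bound over the subsets of each $g$ gives
$$\Pr[T\notin\mathcal T]\le\sum_{g\in\mathcal G}2^{|g|}\varepsilon^{|g|/2}\le\Phi_q(\mathcal F)\le2\delta.\qquad∎$$

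### B.3 Proof of Lemma 5: The Hypercontractive Inequality

Write $s=1+\beta$, $\tau=\varepsilon/\rho$ and $x_0=(6/\rho)^{1/\beta}\ge6$. Condition (2), together with $t\ge2$, implies
$$\tau\le\frac1{x_0},\qquad \varepsilon\le\frac{\beta}{40x_0},\qquad t\tau^2\le\frac{\varepsilon\beta}{20x_0}. \tag{3}$$

First take $n=1$. By homogeneity and continuity, we may assume that $f(\emptyset)=1$ and $f(\{1\})=x=1+u\ge0$. With
$$A=\big(1-\rho+\rho(1+\tau u)^t\big)^{1/t},$$
we must show that
$$A^s\le1+\varepsilon(x^s-1). \tag{4}$$

*Case 1: $x\ge x_0$.* Here $A\le1+\tau x$. For $z\ge0$ and $1\le s\le2$, comparing derivatives gives $(1+z)^s\le1+2z+z^s$. Thus
$$A^s\le1+2\tau x+\tau^sx^s.$$
Since $x^\beta\ge6/\rho$, we have $\tau x\le\varepsilon x^s/6$. By (3), $\tau^\beta\le\rho/6$, so $\tau^s\le\varepsilon/6$. Therefore $A^s\le1+\varepsilon x^s/2$. This gives (4) because $x^s\ge2$.

*Case 2: $x\le x_0$.* Now $|u|\le x_0$. Hoeffding's lemma states that $1-\rho+\rho e^z\le e^{\rho z+z^2/8}$ for all real $z$. Combining it with $0\le1+\tau u\le e^{\tau u}$ gives
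$$A^s\le e^w,\qquad w=s\varepsilon u+t\tau^2u^2/4.$$
By (3), $|w|\le3\varepsilon|u|\le1$. Hence $e^w\le1+w+w^2$, and
$$A^s\le1+s\varepsilon u+\Big(\frac{t\tau^2}{4}+9\varepsilon^2\Big)u^2\le1+s\varepsilon u+\frac{\varepsilon\beta}{4x_0}u^2.$$
On $(0,x_0]$, the second derivative of $z\mapsto z^s$ is at least $\beta/x_0$. So $x^s-1\ge su+\beta u^2/(2x_0)$, and (4) follows.

For general $n$, use induction. Write the conditional expectation operator as $Q_1\otimes Q_{>1}$, acting on the first coordinate and on the others. Then
$$
\begin{aligned}
\|(Q_1\otimes Q_{>1})f\|_t
&\le\big\|\,\|Q_{>1}f\|_{L^s(T_1)}\big\|_{L^t(W_{>1})}\\
&\le\big\|\,\|Q_{>1}f\|_{L^t(W_{>1})}\big\|_{L^s(T_1)}
\le\|f\|_s.
\end{aligned}
$$
The three steps use the case $n=1$, Minkowski's inequality with $t\ge s$, and the induction hypothesis. ∎

### B.4 Proof of the Key Lemma

**Parameters.** Put
$$\rho=\frac p2,\qquad q=\frac{\rho}{K\ln n},\qquad t=\lceil\log_2(2n)\rceil,\qquad a=\sqrt{\ln\ln n},\qquad\beta=\frac1a.$$
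Since $n\ge16$, we have $a\ge1$ and $2\le t\le3\ln n$. Using $\beta\ge e^{-a}$ and $(\ln n)^\beta=e^a$,
$$\frac{\beta\rho^2}{20t}\Big(\frac\rho6\Big)^{1/\beta}\ge\frac{\rho^2}{60\ln n}\Big(\frac{\rho}{6e}\Big)^a,
\qquad
\Big(\frac q2\Big)^{1+\beta}\ge\Big(\frac{\rho}{2K}\Big)^2\frac{e^{-a}}{\ln n}.$$
We can therefore choose $C_p$, depending only on $p$, so that every $\varepsilon\le\varepsilon_p(n)$ satisfies both (2) and
$$\varepsilon^{1/(1+\beta)}\le q/2. \tag{5}$$

**The second fault set remains diffuse.** For $I\subseteq[n]$, define
$$f_I(T)=\frac1{\mu_\varepsilon(T)}\sum_{T'\supseteq I}\pi(T,T').$$
The bound on the first marginal gives $0\le f_I\le1$. The bound on the second gives $\mathbb E_{T\sim\mu_\varepsilon}f_I(T)\le\varepsilon^{|I|}$. By (5),
$$\|f_I\|_{1+\beta}\le(q/2)^{|I|}.$$

Draw $(W,T)$ as in Lemma 5, and set
$$R(W)=\max_{I\subseteq[n]}q^{-|I|}\,\mathbb E[f_I(T)\mid W].$$
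Bound the $t$-th power of the maximum by the sum of the $t$-th powers, and apply Lemma 5 to each term. This gives
$$\mathbb E R^t\le\sum_{I\subseteq[n]}2^{-t|I|}=(1+2^{-t})^n\le e^{1/2}<2.$$
In particular, $\|R\|_2\le\|R\|_t\le\sqrt2$.

**The remaining noiseless problem.** Define
$$\mathcal F_W=\{S\subseteq[n]:S\cup W\in\mathcal F\},\qquad\delta_W=\mu_\rho(\mathcal F_W).$$
The family $\mathcal F_W$ is increasing. The union of two independent $\mu_\rho$-random sets has law $\mu_{2\rho-\rho^2}$, and $2\rho-\rho^2\le p$. Hence
$$\mathbb E\delta_W^2\le\mathbb E\delta_W\le\delta.$$

Let $\mathcal G_W$ attain $\Phi_q(\mathcal F_W)$. If $T\subseteq W$ and $\pi(T,T')>0$, then $W\cup T'\in\mathcal F$, so $T'$ contains a member of $\mathcal G_W$. Consequently,
$$f_\emptyset(T)\le\sum_{g\in\mathcal G_W}f_g(T)\qquad\text{for every }T\subseteq W.$$
Take conditional expectations, and use the definition of $R$ and then Lemma 3:
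$$\mathbb E[f_\emptyset(T)\mid W]\le R(W)\,\Phi_q(\mathcal F_W)\le2R(W)\,\delta_W.$$
The total mass of $\pi$ equals $\mathbb E f_\emptyset(T)$. By Cauchy–Schwarz, it is at most $2\sqrt2\sqrt\delta\le3\sqrt\delta$. ∎

### B.5 Proof of Theorem 1: Near-optimality of the Saturation Decoder

After Algorithm 1 processes a pair $(T,T')$, either $c_1(T)=0$ or $c_2(T')=0$. Capacities never increase, so $T$ and $T'$ cannot both be returned. Thus $\mathcal T$ is decodable.

Capacities also remain nonnegative, so both marginals of $\pi$ are at most $\mu_\varepsilon$. If $c_1(T)=0$ at the end, then $\mu_\varepsilon(T)$ equals the first marginal of $\pi$ at $T$. These sets therefore have total probability at most the mass of $\pi$. The same holds for $c_2$. By Lemma 6, $1-\mu_\varepsilon(\mathcal T)\le6\sqrt\delta$. ∎

### B.6 Proof of Theorem 8: From Percolation to Information

In a graph, a set of links determines the parity of $u$ and $v$ exactly when it connects them. It therefore suffices to prove the general statement. Write $P=P(\sigma)$ and $\varepsilon=\varepsilon_{1/2}(N)<1/2$. The hypothesis is $\sigma\le\varepsilon\gamma^2$, so $2\sigma<1$.

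**Amplification.** Let $M=\lceil10/P\rceil\le11/P$. Draw $M$ root-causes with a common target $Y$, independently given $Y$. Regard the tuple as one root-cause with $Mn\le N$ tests, and add constant tests to reach $N$.

A set of tests cuts every edge of this model if, in at least one copy, it cuts every edge of the original model. A $\mu_\sigma$-random set thus fails to do so with probability at most $(1-P)^M\le e^{-10}$.

**An auxiliary channel.** Independently for each test, give no answer with probability $1-2\sigma$. Otherwise, give its outcome flipped with probability $\varepsilon$. Let $B$ be the set of answered tests, and let $Z'$ be the full output.

Given $B$, treat the tests outside $B$ as constant, and let $\delta_B$ be the resulting erasure failure probability at rate $1/2$. Keeping each element of $B$ with probability $1/2$ produces a $\mu_\sigma$-random set, so $\mathbb E\delta_B\le e^{-10}$. By Theorem 1, we can recover $Y$ from $Z'$ with error probability at most
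$$6\,\mathbb E\sqrt{\delta_B}\le6e^{-5}<0.05.$$
Fano's inequality gives $I(Y;Z')\ge1/2$ bit.

**Comparison of channels.** We use the concavity criterion for less noisy channels (van Dijk, 1997). Let $J_\gamma(m)$ be the mutual information, in nats, across a binary symmetric channel with flip probability $(1-\gamma)/2$, when its $\pm1$ input has mean $m$. Then
$$J_\gamma''(m)=-\frac{\gamma^2}{1-\gamma^2m^2}.$$
For the auxiliary channel, the corresponding function is $2\sigma J_{1-2\varepsilon}$. The difference is concave, since
$$\big(J_\gamma-2\sigma J_{1-2\varepsilon}\big)''\le-\gamma^2+\frac{2\sigma}{4\varepsilon(1-\varepsilon)}\le-\gamma^2+\frac\sigma\varepsilon\le0.$$

For any joint law of $Y$ and an input $X$, a channel with function $J$ conveys information
$$J(\mathbb EX)-\mathbb E\,J(\mathbb E[X\mid Y])$$
about $Y$. By Jensen's inequality, the binary symmetric channel conveys at least as much as the auxiliary channel. This remains true conditionally on the outputs of all other tests. By the chain rule, we may replace the auxiliary channels one at a time without decreasing the total information about $Y$.

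The resulting reports $Z^{(1)},\dots,Z^{(M)}$ are independent given $Y$. Hence, in bits,
$$\tfrac12\le I(Y;Z^{(1)},\dots,Z^{(M)})\le M\,I(Y;Z),$$
which gives $I(Y;Z)\ge P/22$. ∎

## C An Example Where Every Decoder Fails

We prove Theorem 2. For $b\ge2$, take $2^b$ blocks of $b$ qubits, so that $n=b2^b$. The code is spanned by the orthogonal states
$$|\psi_\pm\rangle=\Big(\frac{|0^b\rangle\pm|1^b\rangle}{\sqrt2}\Big)^{\otimes2^b}.$$
Its stabilizer is generated by pairs of Pauli $Z$ operators within a block, and by Pauli $X$ on all qubits of two blocks.

**Erasures.** If a Pauli operator commutes with the stabilizer, its $X$-part is constant on each block, and its $Z$-part has the same parity in every block. Suppose its support contains no whole block and misses at least one block. Then its $X$-part is trivial and its $Z$-part is even in every block, so it is a stabilizer up to phase.

Every unsafe set therefore contains a block or meets all blocks. For $p<1/2$,
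$$\mu_p(\mathcal F)\le2^bp^b+\big(1-(1-p)^b\big)^{2^b}\le(2p)^b+e^{-(2-2p)^b}\longrightarrow0.$$

**Faults.** Let $\varepsilon=1/\ln n$. Since $n\le4^b$, we have $b\varepsilon\ge1/\ln4>\ln2$. Each block therefore contains a faulty site with probability
$$\kappa=1-(1-\varepsilon)^b>1/2.$$

In each such block, the adversary applies $Z$ to the first faulty qubit with probability $1/(2\kappa)$, independently across blocks. The sign of every block is then flipped with probability exactly $1/2$, independently of the others. Both $|\psi_+\rangle$ and $|\psi_-\rangle$ become the uniform mixture over all sign patterns, so no decoder can distinguish them. ∎
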